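# Individually Safe Linear Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear stochastic bandits in which every stage brings a new patient, whose reward parameter is drawn from an unknown population. At each stage, the learner must limit the probability that the patient does materially worse than the same patient would have done under a baseline arm. This event is never observed, and safety constraints on the expected reward do not control it. We give an algorithm that meets the constraint for every bounded population and has no regret against the best safe rule that knows the population. Its expected regret is $O(T(\log\log T)^2/\log T)$ in general, and $O(T(\log T/T)^{1/(4k-1)})$ if there are $k\ge2$ types of patients, where $k$ is unknown. We prove matching lower bounds for both rates. With identical patients and an ellipsoid of arms, the regret is $O(\sqrt{T\log T})$. We also characterize the Lipschitz measures of harm that admit regret $O(T^{1-c})$ for some $c>0$.

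## 1 Introduction

We ask what it costs a learning algorithm to protect each of the individuals on whom it acts. Our starting point is the safe linear bandit of Khezeli and Bitar (2020), in which the expected reward of every arm played must stay within a fixed budget of the reward of a baseline arm. Their motivating example is a clinical trial. An arm is a mixture of treatments, and the constraint is meant to ensure that no patient responds much worse to the chosen mixture than to the established one.

That interpretation requires all patients to share one reward parameter. When patients differ, a mixture can be the best on average and still injure half of those who receive it (see Section 6). To exclude this, one must constrain the difference between a patient's response and the response that the same patient would have had under the baseline. Only one of the two is observed, so the learner cannot tell, even afterwards, whom it has harmed.

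With two fixed treatments, the fraction of patients harmed generally cannot be identified from any amount of data (Kallus 2022). We show that mixing treatments makes the problem solvable, and we determine the optimal regret.

### 1.1 Contributions

We propose the *Safe Exploration and Certified Exploitation* (SECE) algorithm. It explores with mixtures so dilute that they harm nobody. From these it estimates the moments of the unobserved individual effect of every arm, without knowing the law of the noise. It exploits with a rule that is safe for every population consistent with the estimates.

SECE is safe for every bounded population. It attains all of the following rates without being told which case holds.

| Population | Regret of SECE | Lower bound |
|---|---|---|
| Identical patients, or a slack constraint (ellipsoidal arms) | $\sqrt{T\log T}$ | $\sqrt T$ in the worst case (known) |
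| Any fixed population with finitely many types | $T^{6/7}(\log T)^{1/7}$ | matching, for one population of two types |
| Worst case over $k\ge 2$ types | $T(\log T/T)^{1/(4k-1)}$ | matching |
| Arbitrary | $T(\log\log T)^2/\log T$ | matching, for one population |

The middle two lower bounds are proved on a ball, and the last on every arm set. All three apply even to a policy designed for the true population, provided that it would also have been safe for the other populations.

The last rate is not an artifact of counting harmed patients with a discontinuous indicator. Suppose that harm is measured by a Lipschitz function of the individual effect, and that the constraint can bind. We prove that regret $O(T^{1-c})$ is attainable for some $c>0$ if and only if this function is entire and of finite order. No measure that counts losses and ignores gains has this property.

### 1.2 Related Literature

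Khezeli and Bitar (2020) obtain regret $O(\sqrt T\log T)$ on ellipsoids by alternating between diluted exploration and greedy play. We borrow both the dilution and the alternation. Moradipari, Thrampoulidis, and Alizadeh (2020) treat general convex arm sets. Wu et al. (2016) and Kazerouni et al. (2017) constrain the cumulative reward. Pacchiano et al. (2021) constrain the expected cost of a randomized action, and Dragazis and Pacchiano (2026) constrain a realized cost. In all of these works, playing an arm yields a measurement of the constrained quantity. In ours it does not.

Individual harm has been studied in causal inference. Kallus (2022) gives sharp bounds on the fraction harmed by a binary treatment. Jin and Egami (2026) learn treatment rules with a distribution-free bound on this fraction, and Scauda, Freidling, and Zhao (2026) optimize policies under worst-case bounds on it. Without further structure, such a guarantee must cover every coupling of the potential outcomes. It therefore cannot, in general, approach the performance of a rule that knows the coupling.

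Our response model is a random coefficient regression. Moment methods and identification for this model go back to Beran and Hall (1992) and Beran and Millar (1994). Gaillac and Gautier (2022) give minimax rates, including logarithmic ones, for estimating the coefficient density from regressors of limited range. Heinrich and Kahn (2018) and Wu and Yang (2020) give minimax rates for finite mixtures. These works concern estimation from passively collected data, with no safety constraint and no cost of exploration.

Several of our tools are classical. Lemma 3(b) adapts the interpolation argument of Chebyshev, Markov, and Stieltjes, as used by Wu and Yang (2020). Lemma 3(c) uses the amplified polynomial of Diakonikolas et al. (2010). The lower bounds use moment matching (Lepski, Nemirovski, and Spokoiny 1999; Cai and Low 2011), and the principle that validity over a whole class limits performance at each of its members (Low 1997).

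### 1.3 Organization

Section 2 fixes notation and Section 3 defines the problem. Section 4 describes the algorithm, Section 5 states the results, and Section 6 works through an example. The proofs are in the Appendices.

## 2 Notation

We write $\|\cdot\|$ for the Euclidean norm, $e_1,\dots,e_d$ for the standard basis, and $\|x\|_H=\sqrt{x^\top Hx}$. For a multi-index $a$, let $|a|=\sum_i a_i$ and $x^a=\prod_i x_i^{a_i}$, and let $\binom{|a|}{a}$ be the multinomial coefficient. For a univariate polynomial $p$, let $\|p\|_{\rm c}$ be the sum of the absolute values of its coefficients.

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the problem data $(\mathcal X,X_0,S,\sigma,\epsilon,\alpha,\delta)$ defined next, and never on the stage or the horizon.

## 3 Problem Formulation

### 3.1 Linear Bandit Model

The set of arms $\mathcal X\subset\mathbb R^d$ is compact and convex, has nonempty interior, and contains a known baseline arm $X_0$. The patient arriving at stage $t$ would respond to arm $x$ with
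$$Y_t(x)=\langle x,\theta_t\rangle+\eta_t .$$
The learner selects an arm $X_t$ and observes only $Y_t=Y_t(X_t)$.

**Assumption 1.** The pairs $(\theta_t,\eta_t)$ are independent and identically distributed. The law $P$ of $\theta_t$ belongs to the set $\mathcal P$ of all distributions on $\{\|\theta\|\le S\}$, where $S$ is known.

**Assumption 2.** The variable $\eta_t$ is $\sigma$-sub-Gaussian, where $\sigma$ is known. Its law is otherwise unknown, and it need not be independent of $\theta_t$.

We call $P$ the *population*. We write $\mathcal P_k$ for the set of populations with at most $k$ atoms, or *types*. The *individual effect* of arm $x$ and its mean, the *gain*, are
$$Z_x=Z_x(\theta)=\langle x-X_0,\theta\rangle,\qquad r_P(x)=\mathbb E_P Z_x .$$
We choose the unit of reward so that $S\max_{x\in\mathcal X}\|x-X_0\|=1$, which gives $|Z_x|\le1$. We also set $B=S\max_{x\in\mathcal X}\|x\|$.

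**Admissible Policies.** At stage $t$, a policy maps the history $(X_1,Y_1,\dots,X_{t-1},Y_{t-1})$ to a distribution $\pi_t$ on $\mathcal X$, called a *lottery*, and draws $X_t\sim\pi_t$. Functions of an arm are extended to lotteries by averaging.

### 3.2 Individually Safe Linear Bandit Model

Fix a budget $\epsilon\in(0,1)$ and a tolerated harm rate $\alpha\in(0,1)$. Arm $x$ *harms* patient $t$ if $Y_t(x)<Y_t(X_0)-\epsilon$. Its harm rate is
$$h_P(x)=P(Z_x<-\epsilon).$$
Thus $h_P(\pi_t)$ is the probability, given the history, that patient $t$ is harmed. A lottery $\pi$ is *$P$-safe* if $h_P(\pi)\le\alpha$. We fix $\delta\in(0,1)$ and use the risk levels $\delta_t=\delta/(2t^2)$, whose sum is at most $\delta$.

**Definition 1 (Individual Safety Constraint).** A policy is *individually safe* if, for every $P\in\mathcal P$ and every $t\ge1$,
$$\mathbb P\big(h_P(\pi_t)\le\alpha\big)\ge1-\delta_t .$$

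The learner competes with the best safe lottery for the true population. The value of that lottery and the expected regret are
$$V(P)=\sup\{r_P(\pi):h_P(\pi)\le\alpha\},\qquad R_T(P)=T\,V(P)-\mathbb E\sum_{t=1}^T r_P(X_t).$$

**Relationship to Safe Linear Bandits.** The model of Khezeli and Bitar corresponds to $P\in\mathcal P_1$. With a threshold $\epsilon$ below the baseline reward, their constraint asks that $r_P(X_t)\ge-\epsilon$ with probability at least $1-\delta_t$. Our algorithm satisfies that constraint in addition to Definition 1.

## 4 An Individually Safe Linear Bandit Algorithm

SECE maintains a confidence set of populations. At each stage it finds a lottery that is safe for all of them, together with a bound on its regret. It plays this lottery if the bound is small compared with the fraction of stages already spent exploring, and it explores otherwise. Let $N_t$ be the number of exploration stages among the first $t$.

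### 4.1 Safe Exploration

Fix a cube $\bar x+[-\rho,\rho]^d\subset\mathcal X$ with $\rho>0$. An exploration stage plays
$$X_t^{\sf SE}=(1-\epsilon)X_0+\epsilon(\bar x+\rho\zeta_t),\qquad \zeta_t\sim{\rm Uniform}([-1,1]^d).\tag{1}$$
The individual effect of this arm always lies in $[-\epsilon,\epsilon]$, so it harms nobody.

### 4.2 Moment Estimator

The $j$th power of the response is a polynomial of degree $j$ in $\zeta_t$. Its leading terms involve neither the baseline response nor the noise, and orthogonal polynomials isolate them. Let $L_i$ be the Legendre polynomial of degree $i$. For $|a|=j$, define
$$\tilde L_a(\zeta)=\prod_{i=1}^d\frac{2a_i+1}{2^{a_i}}\binom{2a_i}{a_i}L_{a_i}(\zeta_i),\qquad M_a(Q)=\binom ja(\epsilon\rho)^j\,\mathbb E_Q\theta^a,$$
and let $\Gamma_j=(6B+12\sigma\sqrt j)^j$.

**Lemma 1.** At an exploration stage, $Y_t^{j}\tilde L_a(\zeta_t)$ has mean $M_a(P)$ and variance at most $\Gamma_j^2$.

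Let $K_t=\lceil8\log((t+1)^{d+1}/\delta_t)\rceil$. If $N_{t-1}<K_t$, set $\mathcal C_t=\mathcal P$. Otherwise, let
$$\tau_t=\sqrt{K_t/N_{t-1}},$$
and form $K_t$ consecutive blocks of $\lfloor N_{t-1}/K_t\rfloor$ exploration samples each. Let $\widehat M_a$ be the median of the block averages of $Y^{|a|}\tilde L_a(\zeta)$, rounded to the nearest multiple of $\Gamma_{|a|}\tau_t/4$. Set
$$\mathcal C_t=\big\{Q\in\mathcal P:\ |M_a(Q)-\widehat M_a|\le3\Gamma_{|a|}\tau_t\ \text{ for all }1\le|a|\le t\big\}.\tag{2}$$
The rounding leaves only countably many possible sets, so every choice made below is measurable.

**Theorem 1.** For every $t$, we have $\mathbb P(P\in\mathcal C_t)\ge1-\delta_t$. Moreover, there is a constant $C_0\ge2$ with the following property. If $P,Q\in\mathcal C_t$ and $N_{t-1}\ge K_t$, then for all $x\in\mathcal X$ and $1\le j=|a|\le t$,
$$|\mathbb E_Q\theta^a-\mathbb E_P\theta^a|\le(C_0j)^j\tau_t,\qquad|\mathbb E_QZ_x^j-\mathbb E_PZ_x^j|\le(C_0j)^j\tau_t .\tag{3}$$

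### 4.3 Certified Exploitation

Let $\Pi_t$ be the set of lotteries that, for every $Q\in\mathcal C_t$, are $Q$-safe and are supported on arms with $r_Q(x)\ge-\epsilon$. This set contains the baseline arm. The *certified gap* is
$$g_t=\inf_{\pi\in\Pi_t}\ \sup_{Q\in\mathcal C_t}\ \{V(Q)-r_Q(\pi)\}.\tag{4}$$
If $\mathcal C_t$ is empty, we set $g_t=\infty$. Otherwise the baseline arm shows that $g_t\le1$.

**Algorithm 1 (SECE).** For $t=1,2,\dots$:

1. Compute $\mathcal C_t$ and $g_t$.
2. If $N_{t-1}\ge t\,g_t$, draw $X_t$ from a lottery in $\Pi_t$ that attains (4) to within $1/t$.
3. Otherwise, play the exploration arm (1).
4. Observe $Y_t$.

Our results are statistical. We do not claim that (4) can be solved efficiently, and we do not optimize constants.

## 5 Theoretical Results

**Theorem 2 (Individual Safety Guarantee).** For every $P\in\mathcal P$ and $t\ge1$, SECE satisfies
$$\mathbb P\big(h_P(\pi_t)\le\alpha\ \text{ and }\ r_P(X_t)\ge-\epsilon\big)\ge1-\delta_t .$$

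Safety thus requires nothing of the population beyond boundedness. The regret adapts to its structure.

**Theorem 3 (Upper Bounds on Expected Regret).** SECE satisfies the following for all $T\ge3$.

1. Let $\mathcal X$ be an ellipsoid and let $X^*$ maximize $r_P$. If $P(Z_{X^*}\le-\epsilon)<\alpha$, as is the case for every $P\in\mathcal P_1$, then $R_T(P)\le C_P\sqrt{T\log T}$.
2. If $P$ has finitely many types, then $R_T(P)\le C_P\,T^{6/7}(\log T)^{1/7}$.
3. For every $k\ge 2$, $\ \sup_{P\in\mathcal P_k}R_T(P)\le C_k\,T(\log T/T)^{1/(4k-1)}$.
4. $\sup_{P\in\mathcal P}R_T(P)\le C\,T(\log\log T)^2/\log T$.

The constants $C_P$ and $C_k$ may also depend on $P$ and on $k$, respectively.

The difficulty is that harm rates cannot be estimated uniformly well, since a type may sit exactly at the threshold $-\epsilon$. The proof avoids estimating them. Diluting an arm moves the threshold by some $\gamma$, and occasionally substituting the baseline absorbs an error $\gamma$ in probability. Both steps cost $O(\gamma)$ in gain. It is therefore enough to know the distribution function of each individual effect up to $\gamma$, horizontally and vertically. We obtain this from (3) by polynomial approximation.

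**Theorem 4 (Lower Bounds on Expected Regret).** Let $\epsilon\le1/4$ and $\alpha\le1/20$. Let $\eta_t\sim N(0,\sigma^2)$ be independent of $\theta_t$, with $\sigma>0$. The following hold for all sufficiently large $T$.

1. For every $\mathcal X$ and $X_0$, there is a population $P$, not depending on $T$, on which every individually safe policy has
$$R_T(P)\ge c\,T(\log\log T)^2/\log T .$$
2. Let $d\ge3$, $S=1$, and let $\mathcal X$ be the unit ball centered at $X_0=e_3$. For every $k\ge2$, there is a population $P\in\mathcal P_k$ on which every individually safe policy has
$$R_T(P)\ge c_k\,T(\log T/T)^{1/(4k-1)} .$$
For $k=2$, the population does not depend on $T$.

The policy may know the law of the noise. The proof of the first bound uses only that each patient is harmed with unconditional probability at most $\alpha+\delta_t$.

Our last result asks whether another measure of harm would be cheaper. Given $\ell:[-1,1]\to\mathbb R$, replace $h_P(x)$ by $\mathbb E_P\,\ell(Z_x)$ in Definition 1 and in $V(P)$. We call the resulting safe policies *$\ell$-safe*. Recall that an entire function $F$ has finite order if $|F(z)|\le C\exp(|z|^C)$ on $\mathbb C$ for some $C$.

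**Theorem 5 (Measures of Harm with Polynomial Rates).** Let the noise be as in Theorem 4, and let $\ell$ be Lipschitz with $\ell(0)=0$. Suppose that some distribution $\Lambda$ on $[-1,1]$ has positive mean and $\mathbb E_\Lambda\ell>\alpha$. Then the following are equivalent.

- Some $\ell$-safe policy has $\sup_{P\in\mathcal P}R_T(P)=O(T^{1-c})$ for some $c>0$.
- The function $\ell$ is the restriction of an entire function of finite order.

The condition on $\Lambda$ only excludes constraints that every arm with positive gain satisfies automatically. The exponential measure $\ell(z)=e^{-z}-1$ admits a polynomial rate. A nonzero measure that vanishes on $[0,1]$, such as $\max\{-z,0\}$, has no entire extension, however smooth it is.

## 6 An Example

Let $\mathcal X$ be the unit ball of $\mathbb R^3$ centered at $X_0=e_3$, with $S=1$, $\epsilon=1/4$, and $\alpha=0.05$. Take two equally likely types, $(-\frac12,\frac14,0)$ and $(\frac34,-\frac14,0)$.

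The arm with the largest gain is $X_0+e_1$. Its gain is $\frac18$, and its individual effects are $-\frac12$ and $\frac34$. Any algorithm with no regret for the mean reward, including that of Khezeli and Bitar, therefore harms half of the patients in the long run. The arms that are harmless for every population collect at most 25% of this gain.

The arm $X_0+(\frac45,\frac35,0)$ has individual effects $-\frac14$ and $\frac9{20}$, so it harms nobody. Playing it with probability $0.9$, and $X_0+e_1$ otherwise, is safe and collects 82% of the largest gain. By (9) below with $s=0$, this lottery is optimal. SECE has regret $O(T^{6/7}(\log T)^{1/7})$ against it. This is the population used in Theorem 4 for $k=2$, so no individually safe policy has a better rate.

## Appendices

### A.1 Proofs of Lemma 1 and Theorem 1

Let $\zeta$ be uniform on $[-1,1]$. The polynomial $L_i$ is bounded by one on $[-1,1]$ and is orthogonal to all polynomials of lower degree. It has $\mathbb EL_i(\zeta)^2=1/(2i+1)$ and leading coefficient $2^{-i}\binom{2i}i\le2^i$.

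It follows that $|\tilde L_a|\le6^{|a|}$ and $\mathbb E[\tilde L_a(\zeta_t)\zeta_t^a]=1$. Any other multi-index $a'$ with $|a'|\le|a|$ has $a'_i<a_i$ for some $i$, so $\mathbb E[\tilde L_a(\zeta_t)\zeta_t^{a'}]=0$.

At an exploration stage, $Y_t=A_t+\epsilon\rho\langle\zeta_t,\theta_t\rangle$, where
$$A_t=\langle(1-\epsilon)X_0+\epsilon\bar x,\theta_t\rangle+\eta_t .$$
The pair $(A_t,\theta_t)$ is independent of $\zeta_t$. For $|a|=j$, the coefficient of $\zeta_t^a$ in $Y_t^j$ is $\binom ja(\epsilon\rho)^j\theta_t^a$. This gives the mean in Lemma 1.

Sub-Gaussianity gives $\mathbb E\eta_t^{2j}\le2\,j!\,(2\sigma^2)^j\le(2\sigma\sqrt j)^{2j}$. By Minkowski's inequality, $\mathbb EY_t^{2j}\le(B+2\sigma\sqrt j)^{2j}$. This gives the variance bound.

The decision to explore depends only on the past, so the exploration samples are an initial segment of an i.i.d. sequence. Fix $a$ and a sample size $n\ge K_t$, and put $\tau=\sqrt{K_t/n}$. Each block has at least $n/(2K_t)$ samples. By Chebyshev's inequality, its average errs by more than $\sqrt8\,\Gamma_j\tau$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-K_t/8}$.

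Rounding adds at most $\Gamma_j\tau/8$, and $\sqrt8+1/8<3$. A union bound over the at most $(t+1)^{d+1}$ pairs $(a,n)$ shows that $\mathbb P(P\in\mathcal C_t)\ge1-\delta_t$.

If $P,Q\in\mathcal C_t$, then $|M_a(Q)-M_a(P)|\le6\Gamma_j\tau_t$. This gives the first bound in (3). The second follows from
$$\mathbb E_QZ_x^j=(\epsilon\rho)^{-j}\sum_{|a|=j}(x-X_0)^aM_a(Q),\qquad\sum_{|a|=j}|(x-X_0)^a|\le(\sqrt d/S)^j .\qquad\square$$

### A.2 Proof of Theorem 2

An exploration arm has $Z_x\ge-\epsilon$ for every patient, so it meets both requirements. Every lottery in $\Pi_t$ meets both when $P\in\mathcal C_t$. The claim follows from Theorem 1. $\square$

### A.3 Proof of Theorem 3

Say that $Q$ is *$\gamma$-close* to $P$ if $|r_Q(x)-r_P(x)|\le\gamma$ for all arms, and if every arm with $r_P(x)\ge0$ satisfies
$$Q(Z_x<-\epsilon-\gamma)\le h_P(x)+\gamma,\qquad P(Z_x<-\epsilon-\gamma)\le h_Q(x)+\gamma .\tag{5}$$
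We use two lemmas, which are proved in Appendices A.7 and A.8.

**Lemma 2 (Certified Gap).** If $P\in\mathcal C_t$ and every $Q\in\mathcal C_t$ is $\gamma$-close to $P$, then $g_t\le2(1+1/\alpha+1/\epsilon)\gamma$.

**Lemma 3 (Moment Comparison).** Let $P,Q\in\mathcal C_t$ and $N_{t-1}\ge K_t$. Then $Q$ is $\gamma$-close to $P$ in each of the following cases.

- (a) $P\in\mathcal P_k$, $t\ge2k$, and $\gamma=C_P\,\tau_t^{1/3}$.
- (b) $P\in\mathcal P_k$, $t\ge2k$, and $\gamma=C_k\,\tau_t^{1/(2k-1)}$.
- (c) $t\ge C$, $\tau_t\le t^{-1/4}$, and $\gamma=C(\log\log t)^2/\log t$.

*From the gap to the regret.* Let $n(t)$ be a nondecreasing function such that SECE exploits at stage $t$ whenever $P\in\mathcal C_t$ and $N_{t-1}\ge n(t)$. It suffices to check this for $t\ge t_0$, since the condition is vacuous at earlier stages if we arrange that $n(t)\ge t_0$.

Once the count has reached $n(t)$, any further exploration stage $i\le t$ has $P\notin\mathcal C_i$. Hence
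$$N_t\le n(t)+1+\sum_{i\le t}\mathbf 1\{P\notin\mathcal C_i\},\qquad\mathbb EN_t\le n(t)+2 .$$
Every stage has regret at most $2$. An exploitation stage with $P\in\mathcal C_t$ has conditional expected regret at most $g_t+1/t\le(N_{t-1}+1)/t$. Therefore
$$R_T(P)\le2n(T)+6+\sum_{t\le T}\frac{n(t)+3}t .\tag{6}$$

Suppose that, for some $b>0$, we have $g_t\le C\tau_t^b$ whenever $P\in\mathcal C_t$, $t$ is large, and $\tau_t$ is small. Since $K_t=O(\log t)$, we may take $n(t)=C\,t(\log t/t)^{b/(b+2)}$ for large $t$. Then (6) gives
$$R_T(P)\le C\,T(\log T/T)^{b/(b+2)} .\tag{7}$$

*Parts 2 and 3.* By Lemmas 2 and 3, (7) holds with $b=1/3$ and with $b=1/(2k-1)$, respectively.

*Part 4.* Take $n(t)=C\,t(\log\log t)^2/\log t$ for large $t$. Then $N_{t-1}\ge n(t)$ implies $\tau_t\le t^{-1/4}$. If $C$ is large enough, Lemmas 2 and 3(c) give $t\,g_t\le n(t)$. Now apply (6).

*Part 1.* Let $\bar\theta_Q=\mathbb E_Q\theta$. If $\bar\theta_P=0$, the regret is zero, so assume that $\bar\theta_P\ne0$.

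Since $P(Z_{X^*}\le-\epsilon)<\alpha$, the Weierstrass theorem gives a polynomial $p$ with $p(z)\ge\mathbf 1\{z\le-\epsilon\}$ on $[-1,1]$ and $\mathbb E_Pp(Z_{X^*})<\alpha$. Suppose that $P\in\mathcal C_t$, $t\ge\deg p$, and $\tau_t$ is small. By (3), every $Q\in\mathcal C_t$ then has $h_Q(X^*)\le\alpha$ and $r_Q(X^*)\ge-\epsilon$. Thus $X^*\in\Pi_t$.

Write $\mathcal X=\{x_c+H^{1/2}u:\|u\|\le1\}$, so that $X^*=x_c+H\bar\theta_P/\|\bar\theta_P\|_H$. For $Q\in\mathcal C_t$,
$$V(Q)-r_Q(X^*)\le\|\bar\theta_Q\|_H-\frac{\bar\theta_P^\top H\bar\theta_Q}{\|\bar\theta_P\|_H}\le\frac{\|\bar\theta_Q-\bar\theta_P\|_H^2}{2\|\bar\theta_P\|_H}\le C_P\,\tau_t^2 .$$
So (7) holds with $b=2$. $\square$

### A.4 Proof of Theorem 4, Part 1

Let $x^+$ be an arm farthest from $X_0$. Put
$$w=S\,\frac{x^+-X_0}{\|x^+-X_0\|},\qquad u(x)=\langle x-X_0,w\rangle .$$
The function $u$ has values in $[-1,1]$ and attains every value in $[0,1]$. We use populations of the form $\theta=\xi w$ with $\xi\in[-1,1]$, for which $Z_x=u(x)\xi$. Let
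$$m=\lceil5\log T/\log\log T\rceil .$$
Define $f(y)=1$ on $(0,1]$ and $f(y)=6|y|^{-1/2}$ on $[-1,0)$, so that $\int f=13$. The next two lemmas are proved in Appendices A.9 and A.10.

**Lemma 4 (Indistinguishability).** Let $T$ be large. If the first $m$ moments of $\xi$ agree under two such populations, then under any policy the laws of the first $T$ stages are within total variation distance $1/T$.

**Lemma 5 (Hidden Harm).** There is an absolute constant $c_0>0$ such that the following holds for all large $m$, with $\lambda=c_0\log m/m$. There is a function $\psi:[-1,1]\to[-\frac12,\frac12]$ such that $\int p\,\psi f=0$ for every polynomial $p$ of degree at most $m$, and
$$z+\int_z^1\psi\ge\frac\lambda4\qquad\text{for all }z\in[0,1].$$

*The populations.* Under $P$, with probability $13\alpha$ let $\xi=-\epsilon(2+y)$, where $y$ has density $f/13$. Otherwise let $\xi=1$. The mean of $\xi$ satisfies
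$$\bar\xi\ge1-13\alpha-27\alpha\epsilon>0 .$$
Define $Q$ in the same way, with $(1+\psi)f$ in place of $f$. The first $m$ moments of $\xi$ agree under $P$ and $Q$.

An arm with $u=1/(2+z)$, where $z\in[-1,1]$, harms exactly the patients with $y>z$. An arm with $u=1/2$ therefore has $h_P=\alpha$, and so $V(P)\ge\bar\xi/2$.

*What is safe under $Q$.* We claim that every arm satisfies
$$u-\frac{h_Q}{12\alpha}\le\frac5{12}-\frac\lambda{48}.\tag{8}$$
This is immediate if $u\le1/3$. Otherwise, write $u=1/(2+z)$.

- If $z\in[0,1]$, then $u\le\frac12-\frac z6$ and $h_Q/\alpha=1-z+\int_z^1\psi$.
- If $z\in[-1,0)$, then $u\le\frac12+\frac{|z|}2$ and $h_Q/\alpha\ge1+\int_0^1\psi+6\sqrt{|z|}$.

In both cases, (8) follows from Lemma 5.

*The regret.* An individually safe policy has $\mathbb E_Q\,h_Q(X_t)\le\alpha+\delta_t$. By (8) and Lemma 4, for $t\le T$,
$$\mathbb E_P\,u(X_t)\le\frac12-\frac\lambda{48}+\frac{\delta_t}{12\alpha}+\frac2T .$$
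Since $r_P=\bar\xi u$, we obtain $R_T(P)\ge\bar\xi\,(T\lambda/48-C)$. Finally, $\lambda$ is of order $(\log\log T)^2/\log T$. $\square$

### A.5 Proof of Theorem 4, Part 2

In this proof, constants may also depend on $k$. Put $j=k-1$ and define the following vectors, padded with zeros if $d>3$:
$$w_1=(2,-1,0),\qquad w_2=(1,\tfrac13,-1),\qquad v^\circ=(\tfrac45,\tfrac35,0).$$
Let $s=c_1(\log T/T)^{1/(4k-1)}$ and $\kappa=Ms$. The constants $M$ and $c_1$ are chosen below, in that order. We take $T$ so large that $s$ is small, $\kappa\le1$, and $Ts\ge1$.

*The populations.* Take the nodes $z_i=i-1$ for $0\le i<2j$, and $z_{2j}=2j-2+\kappa$. Let $b_i=\prod_{l\ne i}|z_i-z_l|^{-1}$. The divided difference
$$F[z_0,\dots,z_{2j}]=\sum_i(-1)^ib_iF(z_i)$$
vanishes when $F$ is affine. So the weights $b_i$ have the same sum $W$ over even and over odd indices. The two resulting distributions on the nodes also have the same mean $\bar z$.

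All distances between nodes lie in $[1,2j]$, except that $z_{2j}-z_{2j-1}=\kappa$. Hence $c/\kappa\le W\le C/\kappa$ and $b_0/W\ge c\kappa$, with constants that depend only on $k$.

Let $\theta(z)=-\epsilon(w_1-szw_2)$. The population $P$ puts mass $b_i/(2W)$ on $\theta(z_i)$ for odd $i$, and $Q$ does so for even $i$. Both put mass $1/2$ on $\epsilon e_1-\theta(\bar z)$.

All types have norm at most $\epsilon\sqrt{10}+O(s)\le1$. We have $P\in\mathcal P_k$. For $k=2$, we have $z_1=\bar z=0$, so $P$ does not depend on $T$. Both populations have mean $\frac\epsilon2e_1$. Writing $v=x-X_0$, the gain of an arm is thus $\frac\epsilon2v_1$.

The type $\theta(z)$ is harmed if and only if
$$\langle v,w_1\rangle-sz\langle v,w_2\rangle>1 .$$
Note that $\langle v^\circ,w_1\rangle=\langle v^\circ,w_2\rangle=\langle e_1,w_2\rangle=1$. The odd nodes are nonnegative, and the type $\epsilon e_1-\theta(\bar z)$ benefits from both $v^\circ$ and $e_1$. So under $P$, the choice $v=v^\circ$ harms nobody and $v=e_1$ harms at most half of the patients. Playing the latter with probability $2\alpha$ gives
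$$V(P)\ge\frac\epsilon2\Big(\frac45+\frac25\alpha\Big).$$

*Two inequalities.* Let $q=\langle x,w_2\rangle=\langle v,w_2\rangle-1$. Since $\|w_2\|\le3/2$, both $\|v-e_1\|$ and $\|v-v^\circ\|$ are at least $2|q|/3$. Since $\|v\|\le1$, both $v_1$ and $\langle v,v^\circ\rangle$ are then at most $1-2q^2/9$.

Let $\mathcal A$ be the set of arms that harm every $\theta(z_i)$. On $\mathcal A$, both harm rates are at least $1/2$. Outside $\mathcal A$, some $\theta(z_i)$ is unharmed, and the identity $e_1=\frac12v^\circ+\frac3{10}w_1$ gives
$$v_1\le\frac45-\frac{q^2}9+\frac3{10}\,sz_i(1+q)\le\frac45-\frac{q^2}9+js .$$
Consequently, every arm satisfies
$$v_1-\tfrac25h_P\le\tfrac45-\tfrac19q^2+js .\tag{9}$$
We claim that, for a suitable $M$, every arm also satisfies
$$v_1-\tfrac25h_Q\le\tfrac45-\tfrac s4\,\mathbf 1\{x\notin\mathcal A\}.\tag{10}$$
This is clear on $\mathcal A$. Outside $\mathcal A$, there are two cases.

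- If $\theta(z_0)$ is unharmed, then, since $z_0=-1$, for $s\le1/5$ we have
$$v_1\le\tfrac45-\tfrac19q^2-\tfrac3{10}s(1+q)\le\tfrac45-\tfrac3{10}s+\tfrac{81}{400}s^2\le\tfrac45-\tfrac s4 .$$
- If $\theta(z_0)$ is harmed, then $h_Q\ge b_0/(2W)\ge cMs$, while $v_1\le\frac45+js$. So (10) holds if $M$ is large enough.

Let $\Delta_t=V(P)-r_P(\pi_t)\ge-1$. If $\pi_t$ is $P$-safe, then $\Delta_t\ge0$, and (9) gives
$$\mathbb E_{\pi_t}q^2\le18\Delta_t/\epsilon+9js .\tag{11}$$
If $\pi_t$ is $Q$-safe, then $\pi_t(\mathcal A)\le2\alpha\le1/2$, and (10) gives
$$\Delta_t\ge\epsilon s/16 .\tag{12}$$

*Information.* Let $\varphi$ be the $N(0,\sigma^2)$ density. At arm $x$, the response densities under $Q$ and $P$ differ at $y$ by
$$\frac1{2W}F[z_0,\dots,z_{2j}],\qquad F(z)=\varphi\big(y-\langle x,\theta(z)\rangle\big).$$
By the mean value theorem for divided differences, this is at most
$$C\kappa\,|sq|^{2j}\sup_{|b|\le B}|\varphi^{(2j)}(y-b)|$$
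in absolute value. Both densities are at least $\inf_{|b|\le B}\varphi(y-b)$. The square of the supremum divided by this infimum is integrable in $y$. Since $q$ is bounded, the chi-squared divergence, and hence the Kullback–Leibler divergence, is at most $Cs^{4j+2}q^2$.

If $R_T(P)\ge Ts$, we are done. Otherwise, (11) and safety under $P$ give $\sum_{t\le T}\mathbb E_P\,q(X_t)^2\le CTs$. By the chain rule, the divergence between the laws of the first $T$ stages satisfies
$${\rm KL}(\mathbb P_P\,\|\,\mathbb P_Q)\le CTs^{4k-1}\le\tfrac12\log T,$$
provided that $c_1$ is small enough.

*The regret.* For $T/2\le t\le T$, let $E_t$ be the event that $\pi_t$ is not $Q$-safe. Safety under $Q$ gives $\mathbb P_Q(E_t)\le2/T^2$. The data processing inequality gives
$$\mathbb P_P(E_t)\log(T^2/2)\le{\rm KL}(\mathbb P_P\,\|\,\mathbb P_Q)+\log2 .$$
Hence $\mathbb P_P(E_t)\le1/2$ for large $T$. By (12),
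$$R_T(P)\ge\frac{\epsilon sT}{64}-\sum_t\delta_t .\qquad\square$$

### A.6 Proof of Theorem 5

In this proof, constants may also depend on $\ell$. Let $G$ be its Lipschitz constant.

*Sufficiency.* If $\ell$ is entire and of finite order, its Taylor coefficients satisfy $|\ell_j|\le Cj^{-2bj}$ for some $b\in(0,1]$. Run SECE with the new harm rates and with $\epsilon\le\alpha/G$ in (1), so that exploration is safe. Omit the condition $r_Q(x)\ge-\epsilon$ from $\Pi_t$. This policy is $\ell$-safe by Theorem 1.

The second bound in (3) holds trivially for $j>t$, because $\tau_t\ge t^{-1/2}$. Since $\min\{2,y\}\le2y^b$, any $P,Q\in\mathcal C_t$ satisfy
$$|h_Q(x)-h_P(x)|\le2\sum_{j\ge1}|\ell_j|(C_0j)^{bj}\tau_t^b\le C\tau_t^b=:\gamma .$$
We may assume that $|r_Q-r_P|\le\gamma$ as well.

Replace a lottery by the baseline arm with probability $\gamma/(\alpha+\gamma)$. This turns a lottery that is safe for one member of $\mathcal C_t$ into one that is safe for all of them, and it costs at most $\gamma/\alpha$ in gain. Hence $V(Q)\le V(P)+(1+1/\alpha)\gamma$ and $g_t\le2(1+1/\alpha)\gamma$. Now (7) gives a polynomial rate.

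*Necessity.* Let $\mathcal E_m$ be the uniform distance on $[-1,1]$ from $\ell$ to the polynomials of degree at most $m$. We use the following theorem of Bernstein and Varga (Varga 1968): if $\mathcal E_m\le m^{-cm}$ for some $c>0$ and all large $m$, then $\ell$ is the restriction of an entire function of finite order.

Keep $u$, $\xi$, and $m=m(T)$ from Appendix A.4. By the Hahn–Banach and Riesz theorems, there are distributions $\mu_0,\mu_1$ on $[-1,1]$ whose first $m$ moments agree and for which $\mathbb E_{\mu_1}\ell-\mathbb E_{\mu_0}\ell=2\mathcal E_m$.

Under $P$, draw $\xi$ from $\mu_0$ with probability $\beta$, draw it from $\Lambda$ with probability
$$\beta'=\frac{\alpha-\beta\,\mathbb E_{\mu_0}\ell}{\mathbb E_\Lambda\ell},$$
and set $\xi=0$ otherwise. For a small constant $\beta$ that does not depend on $m$, this is a distribution with mean $\bar\xi\ge c$. Define $Q$ by replacing $\mu_0$ with $\mu_1$, keeping the same weights.

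An arm with $u=1$ has $h_P=\alpha$, so $V(P)=\bar\xi$. Every arm satisfies
$$h_Q\ge\alpha+2\beta\mathcal E_m-G(1-u).$$
An $\ell$-safe policy has $\mathbb E_Q\,h_Q(X_t)\le\alpha+G\delta_t$, and therefore
$$\mathbb E_Q[1-u(X_t)]\ge2\beta\mathcal E_m/G-\delta_t .$$
By Lemma 4, $R_T(P)\ge cT\mathcal E_m-C$.

A polynomial regret bound thus forces $\mathcal E_{m(T)}\le CT^{-c}$. The sequence $m(T)$ takes every large integer value, and $\log T\ge\frac16m\log m$ for large $T$. The theorem of Bernstein and Varga now applies. $\square$

### A.7 Proof of Lemma 2

Since $g_t\le1$, we may assume that $\gamma\le\epsilon$. Given a lottery $\pi$, define $\pi^\gamma$ as follows. Draw $x\sim\pi$. If $r_P(x)\ge0$, then with probability $\alpha/(\alpha+\gamma)$ play
$$X_0+\frac\epsilon{\epsilon+\gamma}(x-X_0).$$
In all other cases, play $X_0$. With $D=1/\alpha+1/\epsilon$, we have $r_P(\pi^\gamma)\ge r_P(\pi)-D\gamma$.

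The diluted arm harms a patient exactly when $Z_x<-\epsilon-\gamma$. Let $Q\in\mathcal C_t$. If $\pi$ is $Q$-safe, then (5) shows that $\pi^\gamma$ is $P$-safe. Hence
$$V(Q)\le V(P)+(1+D)\gamma .$$
If instead $\pi$ is $P$-safe, then (5) shows that $\pi^\gamma$ is $Q$-safe for every $Q\in\mathcal C_t$. Its arms have $r_P\ge0$, and so $r_Q\ge-\epsilon$. Thus $\pi^\gamma\in\Pi_t$, and
$$V(Q)-r_Q(\pi^\gamma)\le V(P)-r_P(\pi)+2(1+D)\gamma .$$
Letting $r_P(\pi)$ approach $V(P)$ completes the proof. $\square$

### A.8 Proof of Lemma 3

Write $\tau=\tau_t\le1$. In each case, $|r_Q-r_P|\le C_0\tau\le\gamma$ by (3), so only (5) needs proof.

**Case (a).** Here constants may depend on $P$. Let $\theta^{(1)},\theta^{(2)},\dots$ be the types. Draw $\theta\sim Q$, and let $\theta'$ be a type nearest to it.

The polynomial $\prod_i\|\theta-\theta^{(i)}\|^2$ has mean zero under $P$, and it is at least $c\|\theta-\theta'\|^2$. By (3), $\mathbb E\|\theta-\theta'\|^2\le C\tau$.

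The polynomial
$$F_i(\theta)=\prod_{l\ne i}\frac{\|\theta-\theta^{(l)}\|^2}{\|\theta^{(i)}-\theta^{(l)}\|^2}$$
is Lipschitz on the ball, and on the types it is the indicator of $\theta^{(i)}$. Hence
$$|\mathbb EF_i(\theta')-\mathbb E_PF_i|\le C\,\mathbb E\|\theta-\theta'\|+C\tau\le C\sqrt\tau .$$
So the law of $\theta'$ is within total variation distance $C\sqrt\tau$ of $P$.

By Markov's inequality, $|Z_x(\theta)-Z_x(\theta')|>\gamma$ with probability at most $C\tau/\gamma^2$. Both inequalities in (5) therefore hold with additive error $C\sqrt\tau+C\tau/\gamma^2$. This is at most $\gamma$ if $C_P$ is large enough.

**Case (b).** We may assume that $\gamma\le1$. Fix an arm with $r_P(x)\ge0$. Under $P$, the variable $Z_x$ has at most $k$ atoms $y_i$, and at least one of them is nonnegative.

Split $(-\epsilon-\gamma,-\epsilon)$ into $k$ equal open intervals. One of them contains no atom. Its midpoint $z^*$ is at distance at least $\gamma'=\gamma/(2k)$ from every atom. Let $F(z)=\mathbf 1\{z<z^*\}$. It suffices to prove that
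$$|\mathbb E_QF(Z_x)-\mathbb E_PF(Z_x)|\le\gamma .\tag{13}$$

Consider a list of $i+1$ nodes, consisting of atoms, each used at most twice, and at most one other point. Suppose that $n$ of the nodes are negative, counted with multiplicity. We claim that the divided difference of $F$ on this list has absolute value at most
$$(2/\epsilon)^i\,(\gamma')^{-\max\{n-1,0\}} .$$
This is clear for $i=0$. For $i\ge1$, the divided difference vanishes if $F$ takes the same value at all nodes. Otherwise, apply the recursion for divided differences to the smallest and the largest node, which lie on opposite sides of $z^*$.

- If the largest node is nonnegative, the denominator is at least $\epsilon$, and both shorter lists have at most $n$ negative nodes.
- If all nodes are negative, the denominator is at least $\gamma'$, because one of the two nodes is an atom. Both shorter lists have $n-1$ negative nodes.

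The claim follows by induction.

Since $i\le2k$ and $n\le2k-1$, all these divided differences are bounded by $A=(2/\epsilon)^{2k}(\gamma')^{-(2k-2)}$. Let $p$ be the Hermite interpolant that matches $F$ and $F'$ at the atoms, and let $\omega(z)=\prod_i(z-y_i)^2$. Newton's formula and its remainder give
$$\|p\|_{\rm c}\le4^kA,\qquad|F-p|\le A\,\omega\ \text{ on }[-1,1].$$
We also have $\|\omega\|_{\rm c}\le4^k$ and $\mathbb E_P\,\omega(Z_x)=0$. By (3), the left side of (13) is at most
$$2\cdot4^kA\,(2C_0k)^{2k}\tau=C'_k\,\tau\,\gamma^{-(2k-2)} .$$
This is at most $\gamma$ if $C_k$ is large enough.

**Case (c).** Consider the function that equals $5/6$ for $z\le-\epsilon-\gamma$, equals $1/6$ for $z\ge-\epsilon$, and is linear in between. By Jackson's theorem, some polynomial $p_0$ of degree $O(1/\gamma)$ approximates it to within $1/6$ on $[-1,1]$. Let $n=\lceil18\log(4/\gamma)\rceil$ and
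$$p(z)=\sum_{i\ge n/2}\binom ni\,p_0(z)^i(1-p_0(z))^{n-i}.$$
This polynomial has degree at most $m=\lceil C_1\gamma^{-1}\log(1/\gamma)\rceil$, for an absolute constant $C_1$. It maps $[-1,1]$ into $[0,1]$. By Hoeffding's inequality, on $[-1,1]$,
$$\mathbf 1\{z<-\epsilon-\gamma\}-\gamma/4\le p(z)\le\mathbf 1\{z<-\epsilon\}+\gamma/4 .$$
The Chebyshev coefficients of $p$ are bounded by $2$, and the Chebyshev polynomial of degree $i$ has $\|\cdot\|_{\rm c}\le3^i$. So $\|p\|_{\rm c}\le3^{m+1}$, and (3) gives
$$|\mathbb E_Qp(Z_x)-\mathbb E_Pp(Z_x)|\le3^{m+1}(C_0m)^m\tau .$$
Take $\gamma=16C_1(\log\log t)^2/\log t$. For large $t$, we have $m\le1+\log t/(16\log\log t)$. The right side is then at most $t^{1/8}\tau\le t^{-1/8}\le\gamma/2$, and (5) follows. $\square$

### A.9 Proof of Lemma 4

At arm $x$, the response is $b\xi+\eta$, where $b=\langle x,w\rangle$ satisfies $|b|\le B$. Its density divided by the $N(0,\sigma^2)$ density is
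$$\sum_{i\ge0}\frac{\mathbb E(b\xi/\sigma)^i}{i!}\,{\rm He}_i(y/\sigma).$$
The Hermite polynomials ${\rm He}_i$ are orthogonal under the standard normal law, with squared norms $i!$. By the Cauchy–Schwarz inequality, the two response laws are within total variation distance
$$\Big(\sum_{i>m}\frac{(B/\sigma)^{2i}}{i!}\Big)^{1/2}=T^{-5/2+o(1)}\le T^{-2}.$$
Coupling the two trajectories stage by stage proves the claim. $\square$

### A.10 Proof of Lemma 5

Let $p$ be a polynomial of degree at most $n$. Expand it in Legendre polynomials. Laplace's integral formula gives $|L_i(z)|\le(|z|+|z^2-1|^{1/2})^i$ for complex $z$. Therefore
$$|p(z)|\le\frac{(n+1)^2}2\big(|z|+|z^2-1|^{1/2}\big)^n\int_{-1}^1|p| .\tag{14}$$

Put $K=10^5$, $r=\log m/m$, and $\lambda=r/(eK)$. We first show that, for large $m$, every polynomial $p$ of degree at most $m$ satisfies
$$\int_{-1}^1\big|\mathbf 1_{(\lambda,1]}-p\big|\,f\ge2\lambda .\tag{15}$$

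Suppose that some $p$ violates (15). Since $f\ge1$, we have $\int|p|\le2$. By (14), $|p|\le(m+1)^2(1+2r)^m\le4m^4$ on the disk $|z|\le r$. Let $\tilde p$ be the Taylor polynomial of $p$ at zero of degree $n=\lceil5\log m\rceil$. Cauchy's estimates give $|p-\tilde p|\le3/m$ for $|z|\le r/e=K\lambda$.

On $[-K\lambda,0)$ we have $f\ge6/\sqrt{K\lambda}$, and so
$$\frac2{K\lambda}\int_{-K\lambda}^0|\tilde p|\le\sqrt\lambda+\frac6m .$$
Map $[-K\lambda,0]$ affinely onto $[-1,1]$. The interval $[\lambda,5\lambda]$ is sent into $[1,1+10^{-4}]$, where $|z|+|z^2-1|^{1/2}\le e^{0.02}$. Applying (14) to $\tilde p$ gives
$$\max_{[\lambda,5\lambda]}|p|\le(n+1)^2m^{0.1}\Big(\sqrt\lambda+\frac6m\Big)+\frac3m\le\frac12$$
for large $m$. Then $\int_\lambda^{5\lambda}|1-p|\ge2\lambda$, which is a contradiction. This proves (15).

By (15) and the Hahn–Banach theorem in $L^1(f\,dy)$, there is a function $\psi_0$ with $|\psi_0|\le1$ that is orthogonal, with weight $f$, to all polynomials of degree at most $m$, and that has $\int_\lambda^1\psi_0\ge2\lambda$. Put
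$$D(z)=\int_z^1\psi_0,\qquad J=\max_{z\in[\lambda,1]}\frac{|D(z)|}z\ge2 .$$
Let $z_1$ attain the maximum. After changing the sign of $\psi_0$ if necessary, $D(z_1)=Jz_1$. Set $\psi=\psi_0/(2J)$.

For $z\in[\lambda,1]$, we have $z+\int_z^1\psi\ge z/2\ge\lambda/2$. For $z\in[0,\lambda]$, we have $D(z)\ge Jz_1-z_1\ge Jz_1/2$, and so $\int_z^1\psi\ge z_1/4\ge\lambda/4$. $\square$
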